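# On the largest gain of higher-order extrapolation over the Newton step in primal–dual interior-point methods for convex quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** With one matrix factorization, a primal–dual interior-point method can compute a Taylor-series approximation of any order to the trajectory it follows. We determine how much longer the resulting extrapolation step can be than the Newton step. Both steps start at the same strictly feasible iterate near the barrier trajectory, have the same target, and are followed while they stay in a maximum-norm neighborhood. Over all convex quadratic programs with $m\ge2$ inequality constraints and all orders up to $p$, the largest ratio of the two step lengths is
$$\Theta\Bigl(\log m\cdot\log\Bigl(1+\frac{\min\{p,m\}}{\log m}\Bigr)\Bigr).$$
The largest gain is thus proportional to the order until $p\approx\log m$, and it saturates at $\Theta(\log^2m)$. The upper bound holds at every such iterate of every convex problem. It is attained on strictly convex positivity-constrained problems. Without convexity there is no such saturation.

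**Key words.** interior-point methods, extrapolation methods, higher-order methods, step length, quadratic programming

**AMS subject classifications.** 65K05, 90C20, 90C51

## 1. Introduction

This work concerns the limits of higher-order extrapolation as an accelerator of a primal–dual interior-point method. The problems considered are quadratic programs
$$
\begin{aligned}
\underset{x\in\mathbb R^n}{\text{minimize}}\quad&\tfrac12x^THx+g^Tx\\
\text{subject to}\quad&s(x)\triangleq A_{\mathcal I}x-b_{\mathcal I}\ge0,\qquad A_{\mathcal E}x=b_{\mathcal E},
\end{aligned}\tag{1.1}
$$
with $H$ symmetric, $m\ge2$ inequality constraints and any number of equality constraints.

### 1.1. Notation

We write $w=(x,\lambda)$, where $\lambda$ stacks the multipliers $\lambda_{\mathcal I}=(\lambda_1,\dots,\lambda_m)$ and $\lambda_{\mathcal E}$. A superscript or argument on $w$ carries over to $x$, $\lambda$ and $s=s(x)$. The vector of ones is $\mathbf e$, the componentwise product is $\circ$, and $1_R$ is the indicator function of a set $R$. Logarithms are natural unless a base is shown.

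The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. All constants in $O$ and $\Theta$ bounds on step lengths are absolute too. We put
$$\Phi(m,p)\triangleq\log m\cdot\log\Bigl(1+\frac{\min\{p,m\}}{\log m}\Bigr).$$
This is nondecreasing in $p$ and satisfies $\frac12\le\Phi(m,p)\le\min\{p,m,C\log^2m\}$.

### 1.2. Interior-point methods

For a barrier parameter $\mu$, the residual of the perturbed optimality conditions is
$$F^\mu(w)\triangleq\begin{pmatrix}Hx+g-A_{\mathcal I}^T\lambda_{\mathcal I}-A_{\mathcal E}^T\lambda_{\mathcal E}\\ s(x)\circ\lambda_{\mathcal I}-\mu\mathbf e\\ A_{\mathcal E}x-b_{\mathcal E}\end{pmatrix}.$$
Its zeros with $(s,\lambda_{\mathcal I})>0$ form the *barrier trajectory* [FM68]. A trajectory-following method lowers $\mu$ to a target $\mu_+$ and takes a Newton step for $F^{\mu_+}$, shortened if needed to stay near the trajectory. The main expense is factorizing the Jacobian $J_F(w)$, so it is attractive to obtain a longer step from the same factorization.

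### 1.3. Extrapolation methods

An extrapolation step of order $p$ uses $p$ solves with $J_F(w)$, and order one gives the Newton step. Building on [GOST01], Heeman and Forsgren [HF25] show that near a nondegenerate solution of a sufficiently smooth nonlinear program, these steps support every convergence order below $p+1$. Related local results for complementarity problems appear in [SWM98]. Near such a solution, then, the benefit of raising the order is unlimited. In [HF25], extrapolation is also tested on quadratic programs as an accelerator of shortened Newton steps, with a maximum-norm termination criterion. The authors point to the need for theory on orders above two outside the local regime.

Worst-case guarantees suggest that the benefit could be large there as well. The iteration bounds of Monteiro, Adler and Resende [MAR90] and of Hung and Ye [HY96] improve by a power of the dimension as the order grows. Such results compare two guarantees, however, rather than two steps on one problem. In the other direction, the curvature integrals of [SSZ91, ZS93] and the lower bounds of [TY96, ABGJ18, ADL+22] concern straight steps. We know of no earlier limit on the gain over the Newton step that holds for all orders on every convex quadratic program.

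We prove such a limit and show that it is sharp. From a strictly feasible iterate near the barrier trajectory of a convex problem, the order-$p$ step stays in a maximum-norm neighborhood for at most $O(\Phi(m,p))$ times as long as the Newton step. For all $m$ and $p$, some convex problem attains this ratio, up to a constant, with an order at most $p$.

The proofs use several classical ideas:

- incomplete polynomials [Lor77] and the inequalities of Markov and Bernstein [BE95];
- the rescaling of Zalcman and Brody [Zal75, Bro78], combined with a power-sum argument in the spirit of Turán [Tur84];
- the test-function method for nonnegative solutions of differential equations [MP01];
- Kane's theorem on equal-weight quadrature [Kan15] and multiple secant equations [Sch83].

Section 2 defines the steps and their lengths. Section 3 proves the upper bound, and section 4 constructs the examples. The two are combined in section 5, and section 6 discusses the scope of the result.

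## 2. Trajectories

In this section, we define the quantity to be estimated. Two assumptions are used.

**Assumption 2.1.** The matrix $H$ is positive semidefinite.

**Assumption 2.2.** The parameters satisfy $\mu>0$ and $0\le\mu_+\le\mu$. At the iterate $w$, the matrix $J_F(w)$ is nonsingular, $(s,\lambda_{\mathcal I})>0$, the first and third blocks of $F^\mu(w)$ vanish, and $\|F^\mu(w)\|_\infty\le\mu/4$.

Under Assumption 2.2, the equation
$$F^{\mu_+}(w(\theta))=(1-\theta)F^{\mu_+}(w),\qquad w(0)=w,\tag{2.1}$$
defines an analytic function near $\theta=0$. Let $w^p(\theta)$ be its Taylor polynomial of order $p$. This is the partial extrapolation step of [HF25, section 4], and $\theta=1$ gives the full step. Since $F^{\mu_+}$ has a smooth local inverse, $w^p$ is the only polynomial of degree at most $p$ that starts at $w$ and satisfies (2.1) up to $O(\theta^{p+1})$.

The first and third blocks of $F^{\mu_+}$ are affine, so they vanish at $w^p(z)$ for every $z\in\mathbb C$. The second block gives
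$$s_i^p(z)\lambda_i^p(z)=(1-z)s_i\lambda_i+z\mu_++z^{p+1}q_i(z),\qquad\deg q_i\le p-1.\tag{2.2}$$

With $\mu(\theta)\triangleq(1-\theta)\mu+\theta\mu_+$, the *step length* of order $p$ is
$$\theta_p\triangleq\max\bigl\{\bar\theta\in[0,1]:\ \|F^{\mu(\theta)}(w^p(\theta))\|_\infty\le\mu(\theta)/2\ \text{ for all }\theta\in[0,\bar\theta]\bigr\}.$$
The *largest gain* $G(m,p)$ is the supremum of $\theta_q/\theta_1$ over all $1\le q\le p$, all problems with $m$ inequality constraints under Assumption 2.1, and all $w,\mu,\mu_+$ under Assumption 2.2. Orders below $p$ are included because they are computed along the way.

The length of the Newton step is controlled by
$$v\triangleq\max_{1\le i\le m}\max\bigl\{|\dot s_i(0)|/s_i,\ |\dot\lambda_i(0)|/\lambda_i\bigr\}.$$

**Lemma 2.1.** *Under Assumption 2.2, $\theta_1\ge\min\{1/2,1/(4v)\}$.*

**Proof.** Let $\theta\le1/2$ and $\theta v\le1/4$. The $i$th complementarity residual of $w^1(\theta)$ is
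$$(1-\theta)(s_i\lambda_i-\mu)+\theta^2\dot s_i(0)\dot\lambda_i(0).$$
The first term has modulus at most $\mu(\theta)/4$. The second has modulus at most $5\mu/64\le\mu(\theta)/4$. ∎

## 3. Extrapolation step

In this section, we bound the extrapolation step under an acceptance test much weaker than the one defining $\theta_p$. Assumption 2.2 is in force throughout. Fix $B\ge2$, and let $\ell>0$ be the Lebesgue measure of the closed set
$$E\triangleq\{\theta\in[0,1]:\ |s_i^p(\theta)\lambda_i^p(\theta)|\le B\mu\ \text{ for all }i\}.\tag{3.1}$$
We first show that acceptance on a real set forces control on a complex disk.

**Lemma 3.1.** *Let $\rho\triangleq\ell/(2000B^{1/(p+1)})$. Then $|s_i^p(z)\lambda_i^p(z)-\mu|\le\mu/2$ for all $i$ and all complex $z$ with $|z|\le4\rho$.*

**Proof.** By (2.2), $|\theta^{p+1}q_i(\theta)|\le2B\mu$ on $E$. For $j=1,\dots,p$, let $t_j$ be the smallest $t$ for which $E\cap[0,t]$ has measure $\ell/2+(j-1)\ell/(2p)$. Then
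$$t_j\in E,\qquad t_j\ge\ell/2,\qquad|t_j-t_k|\ge|j-k|\,\ell/(2p).$$
For $|z|\le\ell$ and $k\ne j$, we have $|z-t_k|\le3t_k$, and hence
$$\frac{|z-t_k|}{t_j|t_j-t_k|}\le\frac3{t_j}+\frac3{|t_j-t_k|}\le\frac{12p}{\ell|j-k|}.$$
Lagrange interpolation and the inequality $p^{p-1}/(p-1)!\le e^{p-1}$ give
$$|q_i(z)|\le2B\mu\Bigl(\frac2\ell\Bigr)^2\Bigl(\frac{12p}\ell\Bigr)^{p-1}\sum_{j=1}^p\frac1{(j-1)!\,(p-j)!}\le2B\mu\Bigl(\frac{66}\ell\Bigr)^{p+1}.$$
For $|z|\le4\rho$, the last term of (2.2) therefore has modulus at most $2\mu(0.132)^2<0.04\mu$. The sum of the other terms is within $0.26\mu$ of $\mu$. ∎

For $i=1,\dots,m$, define
$$y_i(z)\triangleq s_i^p(\rho z),\qquad y_{m+i}(z)\triangleq\lambda_i^p(\rho z),\qquad\omega_i\triangleq\omega_{m+i}\triangleq y_iy_{m+i}/\mu.$$
On $|z|\le4$, we have $|\omega_j-1|\le1/2$. Each $y_j$ is thus free of zeros there, and positive on $[-4,4]$. Convexity enters only through the following bound on
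$$K(z,\zeta)\triangleq\sum_{j=1}^{2m}\omega_j(\zeta)\frac{y_j(z)}{y_j(\zeta)}.$$

**Lemma 3.2.** *Under Assumption 2.1, $|K(z,\zeta)|\le57m$ for $|z|,|\zeta|\le2$.*

**Proof.** Let $h(z)\triangleq\mu^{-1/2}H^{1/2}(x^p(\rho z)-x)$. Since the affine blocks vanish along $w^p$,
$$
\begin{aligned}
(h(z)-h(\zeta))^T(h(z)-h(\zeta))&=\frac1\mu\sum_{i=1}^m(y_i(z)-y_i(\zeta))(y_{m+i}(z)-y_{m+i}(\zeta))\\
&=\sum_{i=1}^m(\omega_i(z)+\omega_i(\zeta))-K(z,\zeta).
\end{aligned}\tag{3.2}
$$
Taking $\zeta=\bar z$ in the first equality gives, for $|z|\le4$,
$$\|\operatorname{Im}h(z)\|^2=\frac1\mu\sum_{i=1}^m\operatorname{Im}y_i(z)\operatorname{Im}y_{m+i}(z)\le\sum_{i=1}^m|\omega_i(z)|\le\frac{3m}2.$$
As $h(0)=0$, Schwarz's integral formula recovers $h$ from $\operatorname{Im}h$ on the circle of radius $4$. Its kernel has modulus at most $3$ for $|z|\le2$, so $\|h(z)\|\le3\sqrt{3m/2}$ there. Now (3.2) gives $|K|\le3m+54m$. ∎

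On the real axis, all terms of $K$ are positive. Considering $K(z,0)$ and $K(0,z)$, we obtain
$$\bigl|\log(y_j(z)/y_j(0))\bigr|\le\log(114m),\qquad z\in[-2,2].\tag{3.3}$$
Real estimates of this kind are standard; see, e.g., [ADL+22]. Off the real axis, the terms of $K$ can cancel. The next lemma limits the cancellation independently of $p$.

**Lemma 3.3.** *Let $M$ be the maximum of $(1-|z|)\,|y_j'(z)/y_j(z)|$ over all $j$ and all $|z|\le1$. Then $M\le p$. Under Assumption 2.1, also $M\le Cm^8$.*

**Proof.** Each $y_j$ has at most $p$ zeros, all outside $|z|\le4$. This gives the first bound.

For the second, we may assume $M\ge4$. Let the maximum be attained at $j_0$ and $z_0$, and put $U\triangleq y_{j_0}'(z_0)/y_{j_0}(z_0)$, so that $|U|=M/(1-|z_0|)\ge M$. Define
$$Y_j(\zeta)\triangleq\frac{y_j(z_0+\zeta/U)}{y_j(z_0)},\qquad u_j\triangleq Y_j'(0).$$
By maximality, $|u_j|\le1$, $u_{j_0}=1$, and $|Y_j'/Y_j|\le2$ on $|\zeta|\le M/2$. Schwarz's lemma gives $|Y_j'/Y_j-u_j|\le6|\zeta|/M$ on that disk.

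Hence $Z_j(\zeta)\triangleq e^{-u_j\zeta}Y_j(\zeta)$ satisfies $Z_j(0)=1$ and $|Z_j|\le e^3$ on $|\zeta|\le\sqrt M$. By Cauchy's estimate and the Leibniz rule, for $1\le k\le\sqrt M/2$,
$$|Y_j^{(k)}(0)-u_j^k|\le e^3\sum_{l=1}^k\binom kl\,l!\,M^{-l/2}\le\frac{2e^3k}{\sqrt M}.$$
By Lemma 3.2, the function $\sum_j\omega_j(z_0)Y_j(\zeta)=K(z_0+\zeta/U,z_0)$ is bounded by $57m$ on $|\zeta|\le M$. For the same $k$, its $k$th derivative at zero thus has modulus at most $57m\,k!/M^k\le57m/M$. Consequently,
$$\Bigl|\sum_{j=1}^{2m}\omega_j(z_0)u_j^k\Bigr|\le\frac{Cmk}{\sqrt M}.\tag{3.4}$$
This also holds for $k>\sqrt M/2$, since the left-hand side is at most $3m$.

Put $\delta\triangleq M^{-1/4}$ and consider
$$\Sigma\triangleq\sum_{j=1}^{2m}\omega_j(z_0)\bigl(1-(1-\delta)u_j\bigr)^{-1/2}.$$
The argument of each term has modulus at most $\pi/6+\pi/4<\pi/2$. Keeping only the term $j_0$ therefore gives $\operatorname{Re}\Sigma\ge\frac12\delta^{-1/2}=\frac12M^{1/8}$. On the other hand, the Taylor coefficients of $(1-u)^{-1/2}$ lie in $(0,1]$, so (3.4) gives
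$$|\Sigma|\le3m+\frac{Cm}{\sqrt M}\sum_{k\ge1}k(1-\delta)^k\le Cm.$$
It follows that $M\le Cm^8$. ∎

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, the measure of the set (3.1) satisfies*
$$\ell\le CB^{1/(p+1)}\Phi(m,p)\,\theta_1.$$
*Under Assumption 2.2 alone, the same holds with $p$ in place of $\Phi(m,p)$.*

**Proof.** Suppose that Assumption 2.1 holds. Fix $j$ and let $f\triangleq\log(y_j/y_j(0))$. By Lemma 3.3, $|f|\le M_0\triangleq C\min\{p,m^8\}$ on $|z|\le1/2$. By (3.3), $|f|\le L_0\triangleq\log(114m)$ on the real diameter. We claim that
$$|f'(0)|\le CL_0\log(1+M_0/L_0).\tag{3.5}$$

If $M_0\le L_0$, this follows from Cauchy's estimate $|f'(0)|\le2M_0$. Otherwise, let $k\triangleq\lceil\log_2(M_0/L_0)\rceil$. On $[-1/4,1/4]$, the Taylor polynomial of $f$ of order $k$ differs from $f$ by at most $2^{-k}M_0\le L_0$, so it is bounded by $2L_0$. Bernstein's inequality then gives $|f'(0)|\le8kL_0$, which proves (3.5).

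The right-hand side of (3.5) is at most $C\Phi(m,p)$, and the maximum of the left-hand side over $j$ is $\rho v$. Hence $\ell v\le CB^{1/(p+1)}\Phi(m,p)$. Without convexity, Lemma 3.3 still gives $\rho v\le p$. In both cases, Lemma 2.1 and $\ell\le1$ finish the proof. ∎

## 4. Construction of long extrapolation steps

In this section, we construct problems that attain the bound. The proof of (3.5) suggests a component behaving like $\exp(L\sin Vt)$. Its logarithmic derivative at zero is $LV$, while its logarithm is bounded by $L$ on the real axis. Off the real axis, however, it is doubly exponentially large in $V$. By Lemma 3.2, other components must cancel it, and only $e^{O(L+V)}$ of them can be afforded.

The cancellation comes from a mean-value property of the operator
$$Q\triangleq\Delta_{12}^2-4\Delta_{12}+\Delta_{34}$$
on functions of $a\in\mathbb R^4$, where $\Delta_{ij}$ is the Laplacian in $(a_i,a_j)$. For an integer $L\ge1$, let
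$$\mathcal B\triangleq[-1,1]\times[-1,L+1]\times[-1,1]^2,\qquad R_\tau\triangleq[-\tau,\tau]^2\times[-\tau^2,\tau^2]^2.$$
Let $\chi$ vanish outside $(-1,1)^4$, and on this cube let
$$\chi(a)\triangleq\bigl((1-a_1^2)(1-a_2^2)\bigr)^k\bigl((1-a_3^2)(1-a_4^2)\bigr)^{k^2}.$$
Here $k\ge5$ is an absolute integer fixed in the next proof. For $j=0,\dots,4L$, let $\chi_j$ be $\chi$ translated by $j/4$ in the coordinate $a_2$.

**Lemma 4.1.** *For $0<\epsilon\le1/4$, there are $\tau\in(0,\epsilon]$ and a bounded density $\nu\ge\sum_j\chi_j$ on $\mathcal B$, with $\int\nu\le C^L\epsilon^{-C}$, that has the following property. The $\nu$-average of every smooth solution of $Qu=0$ on $\mathbb R^4$ equals its uniform average over $R_\tau$.*

**Proof.** On the cube, write $\chi=\exp(-kh_1-k^2h_2)$, where $h_1\triangleq-\log(1-a_1^2)-\log(1-a_2^2)$ and $h_2$ is the same function of $(a_3,a_4)$. Each derivative of $h_i$ of order $j\in\{1,\dots,4\}$ is bounded by $C(1+\|\nabla h_i\|)^j$. For $0<\tau\le1$, put
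$$Q_\tau\triangleq\Delta_{12}^2-4\tau^2\Delta_{12}+\Delta_{34},\qquad W\triangleq\|\nabla h_1\|^4+\|\nabla h_2\|^2.$$
Separating the highest power of $k$ gives
$$Q_\tau\chi\ge\bigl(k^4W-Ck^3(1+W)\bigr)\chi,$$
with $C$ independent of $k$ and $\tau$. Outside $R_{1/4}$, we have $W\ge1/64$. We can thus fix $k$ so large that $Q_\tau\chi\ge\chi$ outside $R_{1/4}$. Then, on all of $\mathbb R^4$,
$$\chi\le C\,1_{R_{1/4}}+Q_\tau\chi.\tag{4.1}$$

Write $f\preceq f'$ if $f\le f'+Q\varphi$ for some $\varphi\in C^4(\mathbb R^4)$ that vanishes outside $\mathcal B$. This relation is transitive and is preserved under sums and positive multiples.

We use (4.1) together with the fact that $\chi\ge c$ on $R_{1/2}$. First, evaluate (4.1) at $(a_1/\tau,a_2/\tau,a_3/\tau^2,a_4/\tau^2)$. This substitution turns $Q_\tau$ into $\tau^4Q$, and yields
$$1_{R_{\tau/2}}\preceq C\,1_{R_{\tau/4}}.$$
Second, take $\tau=1$ and translate (4.1). Since $R_{1/4}$ shifted by $1/4$ in $a_2$ lies in $R_{1/2}$, we get
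$$\chi_0\preceq C\,1_{R_{1/4}},\qquad\chi_j\preceq C\chi_{j-1}\quad(j\ge1).$$
Chaining these relations, with $O(\log(1/\epsilon))$ halvings of $\tau$, gives
$$\sum_j\chi_j\le\gamma1_{R_\tau}+Q\varphi$$
for some $\tau\le\epsilon$, some $\gamma\le C^L\epsilon^{-C}$ and some $\varphi$ as above.

Let $\nu$ be the right-hand side. If $Qu=0$, integration by parts gives $\int u\nu=\gamma\int_{R_\tau}u$. Applying this also to $u=1$ proves both claims. ∎

Every constraint carries the same weight in the barrier function, so we must replace $\nu$ by equally weighted points. For this we use [Kan15, Theorem 4], which reads as follows.

> Consider a path-connected space with a Borel probability measure, and a finite-dimensional space $\mathcal V\ne\{0\}$ of bounded continuous real functions of mean zero. Suppose that $K_0\triangleq\sup_{f\in\mathcal V\setminus\{0\}}\sup f/|\inf f|$ is finite. For every integer $N>(\dim\mathcal V-1)(K_0+1)$, there are $N$ points, not necessarily distinct, over which every $f\in\mathcal V$ sums to zero.

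**Lemma 4.2.** *For all positive integers $L$ and $V$, there are $N\le e^{C(L+V)}$ entire functions $f_1,\dots,f_N$, real on the real axis, such that*

1. *$|f_l(t)|\le5Le^V$ for $|t|\le1/2$;*
2. *$\max_l|f_l'(0)|\ge LV/2$;*
3. *$\Psi(t,t')\triangleq\sum_le^{f_l(t)-f_l(t')}$ satisfies $|\Psi(t,t')|\le5N$ for $|t|,|t'|\le1$.*

**Proof.** The functions will be chosen from the family
$$f_a(t)\triangleq a_1\cos Vt+a_2\sin Vt+a_3\cos2Vt+a_4\sin2Vt,\qquad a\in\mathcal B,$$
all of whose members have property 1.

Fix $|t|,|t'|\le1$, and put $u(a)\triangleq e^{f_a(t)-f_a(t')}$ and $\eta\triangleq2-2\cos V(t-t')$. Then
$$\Delta_{12}u=\eta u,\qquad\Delta_{34}u=\bigl(2-2\cos2V(t-t')\bigr)u=(4\eta-\eta^2)u,$$
so $Qu=0$. Moreover, $|f_a(t)-f_a(t')|\le\kappa\|a\|_\infty$ with $\kappa\triangleq8e^{2V}$. Take $\nu$ from Lemma 4.1 with $\epsilon=1/\kappa$. Then $\int\nu\le e^{C(L+V)}$, and the $\nu$-average of $u$ has modulus at most $e<3$.

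Let $d$ be the smallest even integer with $d\ge6\kappa(L+1)$ and $2^d\int\chi\ge\int\nu$. Then $d\le CLe^{2V}$. We apply Kane's theorem on $\mathcal B$, with the normalized density $\nu$, to the mean-zero polynomials of degree at most $d$.

To bound $K_0$, let $f\ne0$ be such a polynomial and put $P\triangleq f-\inf f\ge0$. By Markov's inequality, each partial derivative of $P$ is bounded on $\mathcal B$ by $d^2\max P$. Hence $P\ge\frac12\max P$ on some cube in $\mathcal B$ of side $1/(8d^2)$. This cube lies in the support of one $\chi_j$. On the concentric cube of half the side, $\chi_j\ge cd^{-C}$. Therefore
$$|\inf f|\int\nu=\int P\nu\ge cd^{-C}\max P\ge cd^{-C}\sup f.$$
Thus $K_0\le e^{C(L+V)}$, while $\dim\mathcal V\le(d+1)^4$. We obtain $N\le e^{C(L+V)}$ points $a^{(l)}\in\mathcal B$ whose average agrees with the $\nu$-average on all polynomials of degree at most $d$. Put $f_l\triangleq f_{a^{(l)}}$.

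On $\mathcal B$, the function $u$ differs from its Taylor polynomial of degree $d$ by at most
$$\sum_{j>d}\bigl(e\kappa(L+1)/j\bigr)^j\le\sum_{j>d}2^{-j}\le1.$$
The average of $u$ over the points thus has modulus at most $3+2$. This is property 3.

Finally, $f_a'(0)=V(a_2+2a_4)$, and the $\chi_{4L}$-average of $a_2+2a_4$ is $L$. Jensen's inequality gives
$$\int(a_2+2a_4)^d\,\nu\ge L^d\int\chi\ge(L/2)^d\int\nu.$$
So $|a_2+2a_4|\ge L/2$ at one of the points, which is property 2. ∎

Next, we turn functions into problems of the form
$$\underset{x\in\mathbb R^m}{\text{minimize}}\quad\tfrac12x^THx+g^Tx\qquad\text{subject to}\quad x\ge0.\tag{4.2}$$
Call a list $\phi_1,\dots,\phi_m$ *admissible* for the order $p$ if the following hold:

- each $\phi_i$ is analytic and free of zeros on $|t|<1$, and positive on $(-1,1)$;
- $|\phi_i(t)|\le5p\,e^{p/20}$ for $|t|\le1/2$;
- taking reciprocals permutes the list.

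For an admissible list, define
$$\sigma(z)\triangleq\sqrt{1-z},\qquad t(z)\triangleq\tfrac14\bigl(1/\sigma(z)-1\bigr),$$
$$\hat x_i(z)\triangleq\sigma(z)\phi_i(t(z)),\qquad\hat\lambda_i(z)\triangleq\sigma(z)/\phi_i(t(z)).$$
Let the $j$th columns of $X,S\in\mathbb R^{m\times p}$ be the coefficients of $z^j$ in $\hat x$ and $\hat\lambda$ respectively, for $j=1,\dots,p$. Put $D\triangleq\operatorname{diag}(\phi_i(0)^{-2})$.

**Lemma 4.3.** *There is an absolute constant $p_0$ for which the following holds. Consider a list that is admissible for some $p\ge p_0$, and let $H$ be symmetric with $HX=S$ and $H+D\succ0$. In (4.2), put*
$$g=\hat\lambda(0)-H\hat x(0),\qquad w=(\hat x(0),\hat\lambda(0)),\qquad\mu=1,\qquad\mu_+=1/4.$$
*Then Assumption 2.2 holds with $F^\mu(w)=0$, and*
$$\theta_p=1,\qquad\theta_1\le11/\max_i|\phi_i'(0)/\phi_i(0)|.$$

**Proof.** We have $\hat x\circ\hat\lambda=(1-z)\mathbf e$, so $F^\mu(w)=0$. The matrix $J_F(w)$ is nonsingular because $H+D$ is.

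Let $\tilde x$ and $\tilde\lambda$ be the order-$p$ Taylor polynomials of $\hat x$ and $\hat\lambda$. They satisfy
$$\tilde\lambda=H\tilde x+g,\qquad\tilde x\circ\tilde\lambda=(1-z)\mathbf e+O(z^{p+1}).$$
By the uniqueness noted after (2.1), $w^p(\theta)=(\tilde x,\tilde\lambda)(3\theta/4)$.

For $|z|\le7/8$, we have $|t(z)|\le(\sqrt8-1)/4<1/2$ and $|\sigma(z)|<2$. The coefficients of $z^j$ in $\hat x_i$ and $\hat\lambda_i$ are thus bounded by $10p\,e^{p/20}(8/7)^j$. For $\theta\in[0,1]$, this gives
$$\|F^{\mu(\theta)}(w^p(\theta))\|_\infty\le100p^2e^{p/10}\sum_{j>p}j(6/7)^j\le Ce^{-p/20},$$
because $\log(7/6)>3/20$. For $p\ge p_0$, the bound is less than $1/8\le\mu(\theta)/2$, so $\theta_p=1$.

Since $t'(0)=1/8$, the Newton step has
$$\frac{\dot x_i(0)}{x_i}=\frac34\Bigl(-\frac12+\frac{\phi_i'(0)}{8\phi_i(0)}\Bigr).$$
The values $\phi_i'(0)/\phi_i(0)$ occur with both signs. Hence some component of $x^1(\theta)$ vanishes before $\theta=11/\max_i|\phi_i'(0)/\phi_i(0)|$. ∎

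It remains to find $H$. The matrix $X^TS$ is symmetric, since taking reciprocals permutes the list. If it is positive definite, then $X$ has full column rank and we may take, as for multiple secant equations [Sch83],
$$H\triangleq S(X^TS)^{-1}S^T+I-X(X^TX)^{-1}X^T.\tag{4.3}$$
This matrix satisfies $HX=S$ and is a sum of two positive semidefinite matrices. A null vector must have the form $X\alpha$ with $S^TX\alpha=0$, so $H\succ0$.

To express $X^TS$, fix $\alpha\in\mathbb R^p\setminus\{0\}$. For $\phi$ analytic near zero, put
$$\beta(\phi)\triangleq\sum_{j=1}^p\alpha_j\,[z^j]\bigl(\sigma(z)\phi(t(z))\bigr),\qquad\beta_j\triangleq\beta(t^j),\qquad b\triangleq\sum_{j=0}^p|\beta_j|,$$
where $[z^j]$ extracts a Taylor coefficient. Then $\beta_j=0$ for $j>p$. If $\alpha_j$ is the last nonzero entry of $\alpha$, then $\beta_j=8^{-j}\alpha_j$, so $b>0$. Since $\sigma t=(1-\sigma)/4$, we also have $\beta_1=-\beta_0/4$. By the definition of $X$ and $S$,
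$$\alpha^TX^TS\alpha=\sum_{i=1}^m\beta(\phi_i)\beta(1/\phi_i).\tag{4.4}$$

We will make (4.4) positive with the reciprocal pairs
$$\psi_\xi(t)^{\pm1}\triangleq\frac{\sqrt{1-2\xi t+t^2}\pm(t-\xi)}{\sqrt{1-\xi^2}},\qquad\xi\in\Xi\triangleq\Bigl\{\frac l{2p^2}:l\in\mathbb Z,\ |l|<2p^2\Bigr\}.$$
They are analytic on $|t|<1$. Since $1-\xi^2\ge1/(2p^2)$, they are bounded by $5p$ on $|t|\le1/2$.

**Lemma 4.4.** *The function $P(\xi)\triangleq\beta\bigl(\sqrt{1-2\xi t+t^2}\bigr)$ satisfies $\max_{\xi\in\Xi}|P(\xi)|\ge b/(10p^4)$.*

**Proof.** The generating function of the Legendre polynomials $\mathcal P_j$ gives
$$P'=-\sum_{j=1}^p\beta_j\mathcal P_{j-1}.$$
So $P$ is a polynomial of degree at most $p$. Let $\|P\|$ be its maximum modulus on $[-1,1]$. Orthogonality, the bound $|\mathcal P_j|\le1$ and Markov's inequality give $|\beta_j|\le(2j-1)p^2\|P\|$ for $1\le j\le p$. Together with $|\beta_0|=4|\beta_1|$, this yields $b\le5p^4\|P\|$.

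Every point of $[-1,1]$ is within $1/(2p^2)$ of $\Xi$. By Markov's inequality again, $\max_\Xi|P|\ge\|P\|/2$. ∎

**Proposition 4.1.** *There is an absolute constant $C_1\ge1$ for which the following holds. Let $L,V,p,m$ be positive integers with*
$$p\ge\max\{p_0,100Le^V\},\qquad m\ge e^{C_1(L+V)}p^{12}.$$
*Then there are a problem (4.2) with $H\succ0$ and a point on its barrier trajectory at which, for $\mu_+=\mu/4$,*
$$\theta_p=1,\qquad\theta_1\le22/(LV).$$

**Proof.** Take $f_1,\dots,f_N$ from Lemma 4.2 and put $T\triangleq550Np^8$. Form a list from three groups:

1. the functions $e^{\pm f_l}$ for $l=1,\dots,N$;
2. $T$ copies of each pair $\psi_\xi^{\pm1}$ with $\xi\in\Xi$;
3. at least $28Tp^4$ copies of the constant $1$.

This requires $O(Np^{12})$ entries, so for a suitable $C_1$ the third group can fill the list to length $m$. The list is admissible because $5Le^V\le p/20$.

We estimate the contribution of each group to (4.4). By Cauchy's estimate, the Taylor coefficients $\Psi_{jk}$ of $\Psi$ are bounded by $5N$. The first group thus contributes
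$$2\sum_{j,k=0}^p\Psi_{jk}\beta_j\beta_k\ge-10Nb^2.$$
One pair of the second group contributes
$$2\,\frac{P(\xi)^2-(\beta_1-\xi\beta_0)^2}{1-\xi^2}\ge2P(\xi)^2-7p^2\beta_0^2.$$
As $\Xi$ has fewer than $4p^2$ elements, Lemma 4.4 shows that this group contributes at least
$$T\Bigl(\frac{b^2}{50p^8}-28p^4\beta_0^2\Bigr)=11Nb^2-28Tp^4\beta_0^2.$$
The third group contributes at least $28Tp^4\beta_0^2$.

The total is at least $Nb^2>0$, so $X^TS\succ0$. The result follows from (4.3), Lemma 4.3 and property 2 of Lemma 4.2. ∎

These problems can be made to satisfy all the assumptions of [HF25]. The constraint qualification and second-order sufficiency are automatic for (4.2) with $H\succ0$. Strict complementarity fails only for $g$ in a finite union of proper subspaces. A small perturbation of $g$ avoids these. It also preserves the strict estimates in the proof of Lemma 4.3, because the point on the trajectory and its first $p$ derivatives depend continuously on $g$.

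If $H$ may be indefinite, no cancellation is needed and far fewer constraints suffice.

**Proposition 4.2.** *For every $p\ge p_0$, there are a problem (4.2) with $m=8p^2+1$, not required to be convex, and $w,\mu,\mu_+$ satisfying Assumption 2.2 with $F^\mu(w)=0$, such that $\theta_p=1$ and $\theta_1\le110/p$. The Hessian of the barrier function is positive definite at this point.*

**Proof.** Use the admissible list consisting of $e^{\pm pt/10}$, one copy of each pair $\psi_\xi^{\pm1}$, and the constant $1$. The symmetric matrix $X^T(S+DX)$ has the quadratic form
$$\frac12\sum_{i=1}^m\Bigl(\frac{\beta(\phi_i)}{\phi_i(0)}+\phi_i(0)\beta(1/\phi_i)\Bigr)^2.$$
Suppose that this vanishes. The term of the constant gives $\beta_0=0$, and so $\beta_1=0$. The terms of the $\psi_\xi$ then give $P=0$ on $\Xi$, contrary to Lemma 4.4.

The matrix is therefore positive definite. Formula (4.3), with $S+DX$ in place of $S$, gives $\tilde H\succ0$ with $\tilde HX=S+DX$. Apply Lemma 4.3 to $H=\tilde H-D$. The Hessian of the barrier function is $H+D=\tilde H$. ∎

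## 5. Largest gain of extrapolation step

The two bounds can now be matched.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, for all $m\ge2$ and $p\ge1$, the largest gain under Assumptions 2.1 and 2.2 satisfies*
$$c\,\Phi(m,p)\le G(m,p)\le C\,\Phi(m,p).$$
*In particular, $G(m,p)=\Theta(p)$ for $p\le\log m$, and $\sup_pG(m,p)=\Theta(\log^2m)$.*

**Proof.** For each order $q\le p$, the interval $[0,\theta_q]$ lies in the corresponding set (3.1) with $B=2$. The upper bound follows from Proposition 3.1 and the monotonicity of $\Phi$.

For the lower bound, note that $G\ge1$, and that $\Phi$ is bounded when $m$ or $p$ is. We may thus assume that both exceed a large absolute constant. Put
$$q\triangleq\min\{p,\lfloor m^{1/24}\rfloor\},\qquad k\triangleq\lfloor\log m/(4C_1)\rfloor,$$
$$L\triangleq\min\{k,\lfloor q/300\rfloor\},\qquad V\triangleq\min\{k,\lfloor\log(q/(100L))\rfloor\}.$$
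Then $L,V\ge1$, $q\ge\max\{p_0,100Le^V\}$ and $e^{C_1(L+V)}q^{12}\le m$. Proposition 4.1 with order $q$ gives $G(m,p)\ge LV/22$.

We have $L\ge c\min\{q,\log m\}$. Since $\max\{300,q/\log m\}\le q/L\le m$, we also have
$$V\ge c\log(q/L)\ge c\log(2+q/\log m).$$
Hence $LV\ge c\,\Phi(m,q)$. Finally, either $q=p$, or $q=\lfloor m^{1/24}\rfloor$ and $\Phi(m,q)\ge c\log^2m\ge c\,\Phi(m,p)$. ∎

Without convexity, Proposition 3.1 still gives $\theta_p\le Cp\,\theta_1$. Proposition 4.2 shows that this is sharp already for $m=8p^2+1$. The saturation in Theorem 5.1 is therefore due to convexity.

Because the test in (3.1) is weak, the upper bound also covers other ways of accepting a step.

**Corollary 5.1.** *Under Assumptions 2.1 and 2.2, the following hold.*

1. *If $p\ge\log m$, the set of $\theta\in[0,1]$ at which $w^p(\theta)$ has nonnegative slacks and inequality multipliers, and no larger total complementarity than $w$, has measure $O(\Phi(m,p)\,\theta_1)$.*
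2. *Let $F^\mu(w)=0$, and let $\theta_1$ refer to the target zero. The set of reductions $1-\mu_+/\mu\in[0,1]$ for which the full order-$p$ step passes the test $\|F^{\mu_+}\|_\infty\le\mu_+$ has measure $O(\Phi(m,p)\,\theta_1)$.*
3. *If the Taylor series of $w(\theta)$ has radius of convergence $R$, then $\min\{R,1\}=O(\theta_1\log^2m)$.*

**Proof.** For the first claim, apply Proposition 3.1 with $B=2m$, for which $B^{1/(p+1)}\le e$.

For the second, the full step to $\mu_+$ equals the partial step to the target zero with $\theta=1-\mu_+/\mu$. The test implies the condition in (3.1) with $B=2$.

For the third, $w^p$ converges uniformly on $[0,\min\{R,1\}/2]$ to a solution of (2.1). For large $p$, this interval therefore lies in the set (3.1) with $B=2$. ∎

The test in the second claim is the termination criterion used in the experiments of [HF25].

## 6. Discussion and future research

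The results complement the local theory of [HF25]. Near a nondegenerate solution, the Newton step has almost full length, and extrapolation improves the accuracy at its end without limit. Our bounds concern the phase in which the Newton step must be shortened. On a convex quadratic program, no order then lengthens it by more than $O(\log^2m)$, even in exact arithmetic. Since the order-$p$ step uses $p$ solves, the gain per solve is always bounded, and it tends to zero as $p/\log m$ grows.

The scope of the comparison should be kept in mind. It concerns two steps from the same iterate, and not two complete runs, whose iterates may drift apart. It assumes that the affine equations are satisfied, as they are after any full step. It does not cover neighborhoods in the Euclidean norm as a basis for the Newton step length, or other curves such as that of Mehrotra's method [Meh92]. For tests at the endpoint alone, it bounds the measure of the acceptable step lengths, but does not exclude isolated long steps. The constants in the examples are far too large for numerical use.

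Two questions remain open. The upper bound includes linear programs, whereas our examples are strictly convex, so the largest gain for linear programming could be smaller. Also, the examples prescribe only finitely many derivatives of the trajectory. We do not know whether the factor $\log^2m$ in the bound on the radius of convergence is attained.
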